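# The Optimal Cost of Anytime-Valid Inference from LLM Annotations and Human Audits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large language model (LLM) judges are cheap but biased, while human audits are reliable but expensive. We determine the smallest expected cost of a valid confidence sequence of prescribed width when every judge and auditor has a price. A procedure may choose each query from all earlier answers and may return to earlier instances. The joint law $P$ of the answers is unrestricted.

For the population mean, at half-width $\varepsilon$ and error level $\alpha$, the optimal cost is asymptotic to $z_{\alpha/2}^2/\{2\Gamma_\varepsilon(P)\}$. Here $\Gamma_\varepsilon(P)$ is the value of a game between query trees and alternative laws. The formula holds when $\alpha\to0$, when $\varepsilon\to0$, and when both vanish. It is attained with exact anytime coverage and without knowledge of $P$.

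At fixed width, the result extends to every weakly continuous target and is attained by profile empirical likelihood. For narrow intervals and $K$ priced sources, the best cascade of queries loses a worst-case factor of exactly $(1+o(1))\log^2K$.

## 1 Introduction

Evaluation pipelines combine several LLM judges with occasional human audits. The judges differ in price, and their errors are dependent. An analyst may consult a small model first, call a larger one if the first hesitates, and pay a human only in some of the remaining cases. Annotation continues until the confidence set is narrow enough.

Gao, Hu, Liu and Zhou (2026) construct anytime-valid confidence sequences for this task, with the aim of reaching a target width using few labels. Their optimality results concern asymptotic variance and local evidence. These assume free judges, a floor on the audit probability and consistent nuisance estimates. They leave priced judges and targets beyond the mean as open directions.

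In this article, we address the underlying question: what is the least that any valid procedure must spend to reach the target width? For the mean, the answer is

$$
\text{optimal expected cost}=(1+o(1))\,\frac{z_{\alpha/2}^2}{2\,\Gamma_\varepsilon(P)},\tag{1}
$$

where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile and $\Gamma_\varepsilon$ is defined in (4).

### 1.1 Related Works

Prediction-powered inference (Angelopoulos et al., 2023) and active inference (Zrnic and Candès, 2024) correct model predictions with labels. Angelopoulos et al. (2025) optimize cost for one judge. With several judges, Cowen-Breen et al. (2026) optimize a fixed allocation over subsets, and Brawand et al. (2026) select a subset from the covariates. Related allocations arise in multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015; Schaden and Ullmann, 2020). These optimality results do not cover designs in which one judge's answer determines which judge is called next. Armstrong (2022) gives efficiency bounds for adaptive treatment assignment.

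Hsu and Shekhar (2026) choose labels to maximize the growth of a betting process. Zhou, Xie and Liu (2026) characterize the growth-optimal design for one judge and a finite pool. They prove optimality among tests that bet on the judge-corrected estimate.

Max–min information rates originate with Chernoff (1959). They govern pure exploration (Garivier and Kaufmann, 2016), including problems with several or infinitely many correct answers (Degenne and Koolen, 2019; Poiani et al., 2025). Ram and Ramdas (2026) obtain optimal $e$-processes for weakly compact nulls without a design. Degenne and Serré (2026) obtain optimal rates for general sequential testing and bandit identification. Our problem has a further feature: an instance is revealed piece by piece, the pieces are dependent, and many instances can be left unfinished at once.

Several of our tools have precedents:

- Empirical likelihood is known to be large-deviation optimal for complete data (Hoeffding, 1965; Kitamura, 2001).
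- The accounting in Lemma A.1 follows arguments for Gittins indices (Weber, 1992; Dumitriu et al., 2003).
- The duality in Proposition 4.1 is of Elfving's (1952) type.
- Ben-David and Blais (2020) use information-to-cost ratios of decision trees in query complexity.
- Theorem 4.2 parallels the normal fixed-width result of Stein and Wald (1947).
- Theorem 4.3 builds on Maurey's sampling method (Pisier, 1981).

### 1.2 Contributions

Our main result, Theorem 4.1, gives the exact first-order cost at a fixed width as $\alpha\to0$. It holds at every $P$, for every weakly continuous target, and against all sequential procedures. It needs no audit floor, smoothness or correctly specified predictor.

Theorem 4.2 treats narrow intervals for the mean at any confidence level. It identifies the efficiency bound over all adaptive measurement designs and attains it with exact coverage. Together, the two theorems give (1).

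Theorem 4.3 determines the worst-case loss from restricting attention to cascades, including its leading constant. To our knowledge, all three results are new.

### 1.3 Organization

Section 2 states the problem. Section 3 constructs the procedures, and Section 4 gives their guarantees and the matching lower bounds. Section 5 concludes. Proofs are in the appendix.

## 2 Problem Formulation

An instance is a vector $W=(W_0,\dots,W_K)$. Drawing it costs $c_0$ and reveals its covariates $W_0$. Querying source $k\ge1$, which may be a judge or a human, costs $c_k$ and reveals $W_k$. Write $c(S)=\sum_{k\in S}c_k$, and let $\bar c$ be the price of a *complete audit*, which reveals every coordinate.

**Condition 2.1.**

(a) The instances $W^{(1)},W^{(2)},\dots$ are i.i.d., and all prices are positive.

(b) Each $W_k$ takes values in a closed subset of $\{0,1\}^{\mathbb N}$. The model $\mathcal P$ consists of all laws on the product space $\mathcal W$.

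(c) The target $\theta:\mathcal P\to\mathbb R^p$ is weakly continuous.

We assume Condition 2.1 throughout and fix a norm $|\cdot|$ on $\mathbb R^p$. The main example is the mean $\mu(P)=\mathbb E_Py(W)$, where $y$ is continuous with minimum $0$ and maximum $1$. The function $y$ may be a human label, a majority of several annotators, or an agreement indicator. Other examples are vectors of win rates, variances and expected shortfalls.

Part (b) says that answers are recorded in bits. For the mean of a label in $[0,1]$, it accommodates arbitrary standard Borel covariates and judge outputs. One embeds each space in $\{0,1\}^{\mathbb N}$, uses binary expansions for the label, and composes procedures with a Borel retraction that preserves the label.

At each step, a *procedure* draws a new instance, queries a source on any instance already drawn, or stops. Its choice may depend on the whole history and on an independent random seed. An $(\varepsilon,\alpha)$*-procedure* reports sets $\mathcal C_t$ such that

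$$
Q\{\theta(Q)\in\mathcal C_t\text{ for all }t\}\ge1-\alpha\quad\text{for every }Q\in\mathcal P.\tag{2}
$$

When it stops, it also names a center $\widehat a$ whose closed $\varepsilon$-ball contains the last set. We write $\mathrm{Cost}$ for the total price paid, including all learning.

Our lower bounds use only the consequence $Q\{\text{stop},\,|\theta(Q)-\widehat a|>\varepsilon\}\le\alpha$. They therefore also apply to intervals that are valid only at their own stopping time.

## 3 Methodology

### 3.1 Query Trees and Evidence per Unit Cost

A *tree* $T$ is a deterministic Borel rule for one instance. Starting from $S=\{0\}$, it uses the revealed answers $x_S$ either to stop or to choose another source. Let $S_T(x)$ be the final set. The *transcript* is $(S_T(x),x_{S_T(x)})$, and $P_T$ is its law. Put $c_P(T)=\mathbb E_Pc(S_T)$.

For a closed set $\mathcal Q\subseteq\mathcal P$, define

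$$
\Gamma(P,\mathcal Q)=\inf_{\Lambda}\ \sup_T\ \frac{\int\mathrm{KL}(P_T\,\|\,Q_T)\,\Lambda(dQ)}{c_P(T)},\tag{3}
$$

where $\Lambda$ ranges over probability measures on $\mathcal Q$ and $\inf\emptyset=\infty$. Then set

$$
\Gamma_\varepsilon(P)=\sup_a\Gamma(P,\mathcal Q_{a,\varepsilon}),\qquad \mathcal Q_{a,\varepsilon}=\{Q:|\theta(Q)-a|\ge\varepsilon\}.\tag{4}
$$

Both quantities refer to a single instance. For the mean, convexity of relative entropy reduces $\Lambda$ to at most two points, one on each side of $a$.

A tree is *simple* if it comes with a resolution $d$ and its decisions use only the first $d$ bits of each answer. Its *record* is the transcript truncated to those bits. The record takes values in a finite set $\mathcal X_T$ and has law $Q_{[T]}$ under $Q$.

### 3.2 Empirical Likelihood for Partial Annotations

Suppose that each instance is assigned, before it is drawn, to a group $j$ that uses a simple tree $T_j$. Let $n_j$ and $\widehat P_j$ be the current size and the empirical record distribution of group $j$. Define

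$$
\ell_t(Q)=\sum_jn_j\,\mathrm{KL}(\widehat P_j\,\|\,Q_{[T_j]}),\qquad
\mathcal C_t=\Big\{\theta(Q):\ell_t(Q)<\log\frac1\alpha+\sum_j|\mathcal X_{T_j}|\log(n_j+1)\Big\}.\tag{5}
$$

This is a profile empirical-likelihood set with a logarithmic penalty. It remains to choose the trees.

A *plan* $D$ consists of a rational center $a$ and finitely many triples $(w_i,T_i,F_i)$. The $w_i$ are positive rational weights summing to one, and the $T_i$ are simple trees. Each $F_i$ is a finite set of positive rational functions on $\mathcal X_{T_i}$ that contains the constant $1$. Put

$$
g_D(P)=\inf_{Q\in\mathcal Q_{a,\varepsilon}}\sum_iw_i\max_{e\in F_i}\{\mathbb E_P\log e+1-\mathbb E_Qe\},\qquad c_D(P)=\sum_iw_ic_P(T_i).
$$

Fix an enumeration of the plans. The *size* of a plan is the largest of $\sum_i|F_i|$, $\sum_i|\mathcal X_{T_i}|$, $\max e$ and $\max1/e$.

Since $\mathcal P$ is compact, there are $d_0$ and $\zeta>0$ with the following property. If the first $d_0$ bits of all answers have laws within total variation $2\zeta$ under $Q$ and $Q'$, then $|\theta(Q)-\theta(Q')|<\varepsilon$.

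**Procedure I.** Put $H=\log(1/\alpha)$, $L=\lceil\log(2+H)\rceil$ and $N_0=\lceil\bar cH/(c_0\zeta^2)\rceil$. Report (5), and stop as soon as it fits in a closed $\varepsilon$-ball.

1. Completely audit $\lceil\sqrt H\rceil$ pilot instances, with empirical law $\widehat P$. They do not enter (5).
2. Among the first $L$ plans, consider those of size at most $L$, and choose one maximizing $g_D(\widehat P)/c_D(\widehat P)$. If there is none, go to step 4.
3. For up to $N_0$ new instances, choose group $i$ with probability $w_i$ and run $T_i$.
4. Continue with complete audits, recorded at resolution $d_0$ in a new group.

### 3.3 Unbiased Designs for Narrow Intervals

Now let $\theta=\mu$. An *unbiased design* $D$ is a list $(w_i,T_i,\psi_i)_{i=0}^r$ with positive rational weights summing to one. For $i\ge1$, the tree $T_i$ is simple and $\psi_i$ is a rational function of its record. The tree $T_0$ is the complete audit, and $\psi_0$ is determined by

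$$
\sum_{i=0}^rw_i\psi_i(x)=y(x)\quad\text{for every }x\in\mathcal W.\tag{6}
$$

Choosing $i$ with probability $w_i$ and reporting $\psi_i$ gives a score that is unbiased under every law. Let $c_D(P)$ and $v_D(P)$ be its expected price and its variance. Enumerate these designs, beginning with the complete audit alone.

**Procedure II.** Put $L=\lceil\log(1/\varepsilon)\rceil+2$ and $\eta=\varepsilon^{1/4}$.

1. Completely audit $\lceil\log(e/\alpha)/\varepsilon\rceil$ pilot instances, with empirical law $\widehat P$.
2. Among the first $L$ designs, consider those with all $|\psi_i|\le L$. Choose one minimizing $c_D(\widehat P)\bar v$, where $\bar v=v_D(\widehat P)+\eta$.
3. Take the least $N$ with the following property: an average of $N$ i.i.d. variables in $[-L,L]$ with variance at most $\bar v$ misses its mean by more than $\varepsilon$ with probability at most $\alpha(1-2/L)$.
4. Collect $N$ scores, reporting a betting confidence sequence at level $\alpha/L$ (Waudby-Smith and Ramdas, 2024). At the end, intersect it with the $\varepsilon$-interval around their average.

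This procedure is used when $\varepsilon$ is below a constant $\varepsilon_0$ that depends only on the prices (Section A.4). Otherwise we use Procedure I.

## 4 Theoretical Justification

### 4.1 Optimal Cost at a Fixed Width

The function $\varepsilon\mapsto\Gamma_\varepsilon(P)$ is nondecreasing. Write $\Gamma_{\varepsilon+}(P)$ for its right limit.

**Theorem 4.1.** *Fix $\varepsilon>0$.*

*(i) Procedure I is an $(\varepsilon,\alpha)$-procedure for every $\alpha$. For every $P$, it satisfies*
$$
\limsup_{\alpha\to0}\frac{\mathbb E_P\mathrm{Cost}}{\log(1/\alpha)}\le\frac1{\Gamma_\varepsilon(P)}.
$$

*(ii) Every family of $(\varepsilon,\alpha)$-procedures satisfies, for every $P$,*
$$
\liminf_{\alpha\to0}\frac{\mathbb E_P\mathrm{Cost}}{\log(1/\alpha)}\ge\frac1{\Gamma_{\varepsilon+}(P)}.
$$

*(iii) For each $P$, the two constants agree outside a countable set of $\varepsilon$. For the mean, they agree for all $\varepsilon\in(0,1/2)$.*

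A competitor in (ii) may be tailored to the true $P$, provided that it stays valid. Thus, to first order, nothing is gained by knowing $P$, by revisiting instances, or by giving up anytime validity.

### 4.2 The Efficiency Bound and Narrow Intervals

In the rest of this section, $\theta=\mu$ and $\mathrm{Var}_P(y)>0$. For $s\in L^2(P)$, let $s_T$ be its conditional expectation given the transcript of $T$. Define

$$
\mathcal I(s)=\sup_T\frac{\mathbb E_Ps_T^2}{c_P(T)},\qquad C(P)=\sup_{\mathbb E_Ps=0,\ s\ne0}\frac{(\mathbb E_Psy)^2}{\mathcal I(s)}.
$$

**Proposition 4.1.** *We have*
$$
C(P)=\inf\Big\{\sum_i\sqrt{c_P(T_i)}\,\|g_i\|_2\Big\}^2=\inf_Dc_D(P)v_D(P).\tag{7}
$$
*The first infimum is over finite decompositions $y-\mu(P)=\sum_ig_i$ in $L^2(P)$, with $g_i$ a centered function of the transcript of a tree $T_i$. The second is over unbiased designs. Moreover, $\Gamma_\varepsilon(P)\sim\varepsilon^2/\{2C(P)\}$ as $\varepsilon\to0$.*

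**Theorem 4.2.** *Let $\varepsilon\to0$ and $\alpha=\alpha_\varepsilon\to\alpha_\infty\in[0,1)$.*

*(i) Procedure II is an $(\varepsilon,\alpha)$-procedure. Whenever $P_\varepsilon\to P$ in total variation, it satisfies*
$$
\limsup\ \varepsilon^2\,\mathbb E_{P_\varepsilon}\mathrm{Cost}/z_{\alpha/2}^2\le C(P).
$$

*(ii) For every family of $(\varepsilon,\alpha)$-procedures, there are laws $P_\varepsilon\to P$ in total variation such that*
$$
\liminf\ \varepsilon^2\,\mathbb E_{P_\varepsilon}\mathrm{Cost}/z_{\alpha/2}^2\ge C(P).
$$
*If $\alpha_\infty=0$, one may take $P_\varepsilon=P$.*

Since $z_{\alpha/2}^2\sim2\log(1/\alpha)$ as $\alpha\to0$, the preceding results combine as follows.

**Corollary 4.1.** *Formula (1) holds when $\alpha\to0$ with $\varepsilon\in(0,1/2)$ fixed, and when $\varepsilon\to0$ with $\alpha\to\alpha_\infty\in[0,1)$. Optimality is pointwise in $P$ when $\alpha\to0$, and locally minimax otherwise.*

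**Remark 4.1.** Let $K=1$, with all judge outputs contained in $Z=W_0$ and with human label $Y$. Write $m(Z)$ and $\sigma^2(Z)$ for the conditional mean and variance of $Y$. Then
$$
C(P)=\inf_\pi\,(c_0+c_1\mathbb E\pi)\{\mathrm{Var}\,m+\mathbb E(\sigma^2/\pi)\}.
$$
For the lower bound, apply (11) below to $s=m-\mu+(Y-m)/\pi$. The augmented inverse-probability-weighted score gives the upper bound. The second factor is the variance benchmark of Gao et al. (2026).

**Remark 4.2.** Selecting the judges before seeing their answers can lose an unbounded factor. Let $W_0$ be constant, $c_0=1$, and $Y$ a fair coin. One judge costs $1$ and reports $Y$, except on an independent event $A$ of probability $\delta$, where it abstains. A second judge costs $\delta^{-2}$ and always reports $Y$. The human costs $\delta^{-3}$.

Splitting $Y-1/2$ over $A$ and $A^c$ in (7) gives $C(P)=O(1)$. Now take $s=(Y-1/2)\mathbf 1_A$. Every tree that fixes its judges in advance has $\mathbb Es_T^2\le\delta^3c_P(T)/4$, even if it audits adaptively. By (11), designs built from such trees have $c_Dv_D\ge1/(4\delta)$.

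### 4.3 The Price of Cascades

A *cascade* starts from one tree that queries all $K$ sources, in an order that may depend on the answers. Let $\mathcal G_k$ be the information after $k$ queries. Choose probabilities $1=p_0\ge p_1\ge\dots\ge p_K>0$, with $p_k$ measurable with respect to $\mathcal G_{k-1}$. The $k$th query is made when an independent uniform variable $U$ is at most $p_k$.

Put $\Delta_0=\mathbb E[y\mid\mathcal G_0]-\mu$ and $\Delta_k=\mathbb E[y\mid\mathcal G_k]-\mathbb E[y\mid\mathcal G_{k-1}]$. The usual score for monotone missingness (Robins et al., 1994) is $\mu+\sum_k\mathbf 1\{U\le p_k\}\Delta_k/p_k$, and its variance is $\sum_k\mathbb E(\Delta_k^2/p_k)$. Let $C_{\rm cas}(P)$ be the infimum, over cascades, of this variance times the expected price.

**Theorem 4.3.** *For all prices and all $P$,*
$$
C(P)\le C_{\rm cas}(P)\le(3+\log K)(6+\log K)\,C(P).
$$
*As $K\to\infty$, there are prices and laws, with $y=W_K$, for which*
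$$
C_{\rm cas}(P)/C(P)\ge\{\log K-\log\log K-O(1)\}^2.
$$

The bound does not depend on the ratio of the prices or on the number of possible answers.

## 5 Conclusion

We have determined the first-order cost of reaching a prescribed precision with priced judges and human audits. One game value governs high-confidence inference. Its small-width limit is the efficiency bound over all adaptive designs, which cascades approach within a sharp squared logarithm.

Three limitations remain. First, coverage is exact, but the cost guarantees are asymptotic, with no rate uniform in $P$. Second, both procedures search a countable list of designs, and we do not claim computational efficiency. Third, the width is given in advance, and Procedure II spends most of its error budget at the planned stopping point. Finite-sample cost bounds, fast algorithms and drifting populations are natural next problems.

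## References

- Angelopoulos, A., Bates, S., Fannjiang, C., Jordan, M. and Zrnic, T. (2023). Prediction-powered inference. *Science* 382.
- Angelopoulos, A., Eisenstein, J., Berant, J., Agarwal, A. and Fisch, A. (2025). Cost-optimal active AI model evaluation. Preprint.
- Armstrong, T. (2022). Asymptotic efficiency bounds for a class of experimental designs. Preprint.
- Ben-David, S. and Blais, E. (2020). A new minimax theorem for randomized algorithms. *FOCS*.
- Brawand, N. et al. (2026). Active multiple-prediction-powered inference. arXiv:2605.08429.
- Chernoff, H. (1959). Sequential design of experiments. *Ann. Math. Statist.* 30.
- Cowen-Breen, C. et al. (2026). Multiple-prediction-powered inference. arXiv:2603.27414.
- Degenne, R. and Koolen, W. (2019). Pure exploration with multiple correct answers. *NeurIPS*.
- Degenne, R. and Serré, G. (2026). The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.
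- Dumitriu, I., Tetali, P. and Winkler, P. (2003). On playing golf with two balls. *SIAM J. Discrete Math.* 16.
- Elfving, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* 23.
- Gao, H., Hu, J., Liu, P. and Zhou, W. (2026). Anytime-valid empirical likelihood inference from LLM annotations with adaptive human auditing. arXiv:2611.15197.
- Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.
- Giles, M. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56.
- Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* 36.
- Hsu, C.-Y. and Shekhar, S. (2026). Efficient sequential evaluation of large language models. arXiv:2607.17409.
- Kitamura, Y. (2001). Asymptotic optimality of empirical likelihood for testing moment restrictions. *Econometrica* 69.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
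- Poiani, R., Bernasconi, M. and Celli, A. (2025). Pure exploration with infinite answers. Preprint.
- Ram, A. and Ramdas, A. (2026). Power one sequential tests exist for weakly compact $\mathscr P$ against $\mathscr P^c$. arXiv:2604.03218.
- Rhee, C.-H. and Glynn, P. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.
- Robins, J., Rotnitzky, A. and Zhao, L. (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA* 89.
- Schaden, D. and Ullmann, E. (2020). On multilevel best linear unbiased estimators. *SIAM/ASA JUQ* 8.
- Stein, C. and Wald, A. (1947). Sequential confidence intervals for the mean of a normal distribution with known variance. *Ann. Math. Statist.* 18.
- Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *JRSS B* 86.
- Weber, R. (1992). On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.* 2.
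- Zhou, D., Xie, J. and Liu, Y. (2026). Optimal labelling designs for sequential decisions on language model updates. arXiv:2611.29416.
- Zrnic, T. and Candès, E. (2024). Active statistical inference. *ICML*.

## Appendix A: Proofs

### A.1 Preliminary Lemmas

Let $N_t$ be the number of instances drawn after $t$ steps, and let $S_i(t)$ be the set revealed on instance $i$. At the final step $\tau$, write $N$ and $S_i$.

A *family* $f=(f_S)$ assigns to each $S\ni0$ a Borel function of $x_S$. Write $f_T(x)=f_{S_T(x)}(x)$.

Let $\rho^Q_S(x)$ be the upper limit, as $d\to\infty$, of the ratio of the $Q$- and $P$-probabilities of the first $d$ bits of $x_S$. This function is jointly measurable in $(Q,x)$. By martingale convergence, it is the density of the absolutely continuous part of the $S$-marginal of $Q$ with respect to that of $P$. Since $\{S_T=S\}$ is determined by $x_S$, we have $\mathrm{KL}(P_T\|Q_T)=-\mathbb E_P\log\rho_T^Q$.

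**Lemma A.1.** *The following statements hold for every procedure.*

*(i) If $A$ is determined by the final history and implies stopping, then $\mathbb E_P[\mathbf 1_A\prod_{i\le N}\rho^Q_{S_i}(W^{(i)})]\le Q(A)$. Equality holds if $Q\ll P$.*

*(ii) Suppose that $|f_S|\le B$ and $\mathbb E_Pf_T\le\kappa$ for every tree $T$. Then there is a $P$-martingale $X_t$, with $X_0=0$ and increments bounded by $2B$, such that*
$$
\sum_{i\le N_t}f_{S_i(t)}(W^{(i)})\le\kappa N_t+X_t .
$$
*If $b=\mathbb E_P\mathrm{Cost}<\infty$, then $\mathbb EX_\tau=0$ and $\mathbb E|X_\tau|\le2B(b/\min_kc_k)^{1/2}$.*

*Proof.* Fix a finite sequence of actions. The event that the procedure takes those actions is determined by the seed and the answers that they reveal. Changing measure on these answers and summing over action sequences proves (i). The same observation shows that, given the history, instance $i$ has law $P(\cdot\mid W_{S_i(t)})$ and undrawn instances have law $P$.

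For (ii), define by backward induction
$$
V_S=\max\Big\{f_S,\ \max_{k\notin S}\mathbb E_P[V_{S\cup\{k\}}\mid W_S]\Big\}.
$$
Then $f_S\le V_S$ and $|V_S|\le B$. The tree that follows the maximizers has $\mathbb E_Pf_T=\mathbb E_PV_{\{0\}}$, so this expectation is at most $\kappa$.

Consequently, the sum $\sum_iV_{S_i(t)}(W^{(i)})$ has conditional drift at most $\kappa$ at a draw and at most $0$ at a query. Let $X$ be its martingale part. The last claims follow from optional stopping, orthogonality of increments, and $\tau\le\mathrm{Cost}/\min_kc_k$. ∎

**Lemma A.2.** *Suppose that $\mathbb E_P\mathrm{Cost}<\infty$. Let $A_1,\dots,A_M$ be events of the final history that partition the stopping event. Let $\Lambda_m$ satisfy $\int\mathrm{KL}(P\|Q)\Lambda_m(dQ)<\infty$, and $Q(A_m)\le\alpha$ for $\Lambda_m$-almost every $Q$. Put*
$$
f_{m,S}=-\int\log\rho_S^Q\,\Lambda_m(dQ),\qquad Z_m=\sum_{i\le N}f_{m,S_i}(W^{(i)}).
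$$
*Then $\mathbb E_P\max_mZ_m\ge\log\{1/(M\alpha)\}$.*

*Proof.* Each $f_{m,S}$ is integrable, because $(\log\rho)^+\le\rho$ and the averaged divergence is finite. The event $\{N\ge i\}$ is independent of $W^{(i)}$, so Wald's identity shows that $Z_m$ is integrable.

Jensen's inequality over $\Lambda_m$ and Lemma A.1(i) give $\mathbb E_P[\mathbf 1_{A_m}e^{-Z_m}]\le\alpha$. Summing over $m$ gives $\mathbb E_Pe^{-\max_mZ_m}\le M\alpha$. A second use of Jensen's inequality finishes the proof. ∎

We also use two standard facts. The first is
$$
\mathrm{KL}(P_T\|Q_T)=\sup_e\{\mathbb E_P\log e+1-\mathbb E_Qe\},\tag{8}
$$
where $e$ ranges over functions of the transcript that are bounded away from $0$ and $\infty$. It suffices to take rational functions of $S_T$ and finitely many revealed bits.

The second is that, under any finite measure, a Borel function can be approximated by functions of finitely many bits. A tree has one decision rule for each set $S$. Hence it agrees with a simple tree outside a set of arbitrarily small measure.

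### A.2 Proof of Theorem 4.1

If some $\mathcal Q_{a,\varepsilon}$ is empty, then $\Gamma_\varepsilon=\infty$ and Procedure I stops at once. We assume otherwise.

*Step 1: validity.* Consider $n$ records on an alphabet of size $k$. Their probability under the uniform Dirichlet mixture is at least $(n+1)^{-k}$ times their maximized likelihood.

Multiply these mixture probabilities over groups and divide by the likelihood under $Q$. The result is a nonnegative $Q$-supermartingale that starts at one. It dominates $\exp\{\ell_t(Q)-\sum_j|\mathcal X_{T_j}|\log(n_j+1)\}$. Ville's inequality gives (2).

*Step 2: finite plans suffice.* We show that
$$
\sup_Dg_D(P)/c_D(P)\ge\Gamma_\varepsilon(P).\tag{9}
$$
Fix $a$ and $0\le\gamma<\Gamma(P,\mathcal Q)$, where $\mathcal Q=\mathcal Q_{a,\varepsilon}$. For a simple tree $T$ and a finite set $F\ni1$, define the continuous function
$$
\varphi_{T,F}(Q)=\max_{e\in F}\{\mathbb E_P\log e+1-\mathbb E_Qe\}-\gamma c_P(T).
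$$

Every probability measure $\Lambda$ on $\mathcal Q$ gives a positive integral to one of these functions. Indeed, (3) supplies a Borel tree with $\int\mathrm{KL}(P_T\|Q_T)\,d\Lambda>\gamma c_P(T)$. By (8) and monotone convergence, a finite $F$ preserves the strict inequality. Approximating $T$ by a simple tree under the measure $P+\int Q\,d\Lambda$ preserves it again, since the functions in $F$ and their logarithms are bounded.

It follows that the convex hull of the $\varphi_{T,F}$ contains a function that is strictly positive on the compact set $\mathcal Q$. Otherwise we could separate this hull from the open cone of strictly positive continuous functions. The Riesz theorem would then give a probability measure $\Lambda$ for which all the integrals are nonpositive.

By continuity and compactness, strict positivity survives replacing the weights and $a$ by nearby rationals. The resulting plan has $g_D(P)\ge\gamma c_D(P)$, which proves (9).

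*Step 3: upper bound.* Taking $a=\theta(P)$ and the complete audit, Pinsker's inequality gives $\Gamma_\varepsilon(P)\ge8\zeta^2/\bar c$.

By Chebyshev's inequality, the pilot estimates all eligible ratios $g_D/c_D$ with error $O_p(L^4H^{-1/4})=o_p(1)$. Every fixed plan is eventually eligible. By (9), for each $\gamma<\Gamma_\varepsilon(P)$, the chosen plan satisfies $g_D(P)/c_D(P)\ge\gamma$ with probability tending to one.

Fix $\delta\in(0,1)$ and put $n=\lceil(1+\delta)H/g_D(P)\rceil$. Since $c_D\ge c_0$, we have $n\le N_0$ with probability tending to one. After $n$ instances in step 3, (8) gives, for every $Q\in\mathcal Q_{a,\varepsilon}$,
$$
\ell_t(Q)\ge n\,g_D(P)-\sum_i\sum_{e\in F_i}\Big|\sum_{\text{group }i}\log e-nw_i\mathbb E_P\log e\Big|-L\sum_i|n_i-nw_i|.
$$
The subtracted terms do not depend on $Q$. Given the pilot, their expectation is at most $2L^2\sqrt n=o(H)$. The penalty in (5) is also $o(H)$. So, with probability tending to one, all of $\mathcal Q_{a,\varepsilon}$ is excluded and the procedure has stopped.

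For small $\alpha$, step 4 never needs more than $N_0$ instances. At that point the threshold in (5) is at most $2H$. By Pinsker's inequality, every surviving law is within total variation $\zeta$ of the empirical law at resolution $d_0$. Hence $\mathcal C_t$ has diameter at most $\varepsilon$. Therefore
$$
\mathbb E_P\mathrm{Cost}\le\bar c\lceil\sqrt H\rceil+\mathbb E[(n\wedge N_0)c_D(P)]+2\bar cN_0\cdot o(1).
$$
Divide by $H$ and use bounded convergence. Letting $\delta\downarrow0$ proves (i).

*Step 4: lower bound.* Fix $\delta>0$ and $\gamma>\Gamma_{\varepsilon+2\delta}(P)$. If no such pair exists, there is nothing to prove. We may assume that $b=\mathbb E_P\mathrm{Cost}<\infty$.

Choose a $\delta$-net $a_1,\dots,a_M$ of the points within $\varepsilon$ of the range of $\theta$. Let $A_m$ be the event that the procedure stops and $\widehat a$ is assigned to $a_m$. Centers farther than $\varepsilon$ from the range are wrong under every law and may be assigned arbitrarily. Then $Q(A_m)\le\alpha$ for all $Q\in\mathcal Q_{a_m,\varepsilon+2\delta}$.

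By (3), there is a measure $\Lambda_m$ on this set such that the family $\tilde f_{m,S}=f_{m,S}-\gamma c(S)$ satisfies $\mathbb E_P\tilde f_{m,T}\le0$ for all trees. Given $\kappa>0$, clip these families to $[-B,B]$. Take $B$ so large that the maximal clipping error $r_m(x)$ over $S$ has mean at most $\kappa$ for each $m$. Lemma A.1(ii), applied to the clipped family, gives
$$
Z_m\le\gamma\,\mathrm{Cost}+\kappa N+X^{(m)}_\tau+\sum_{i\le N}r_m(W^{(i)}).
$$
Now use Lemma A.2, Wald's identity and $N\le\mathrm{Cost}/c_0$ to obtain
$$
\log\frac1{M\alpha}\le\Big\{\gamma+\frac{(M+1)\kappa}{c_0}\Big\}b+2BM\Big(\frac b{\min_kc_k}\Big)^{1/2}.
$$
Let $\alpha\to0$, then $\kappa\downarrow0$, then $\gamma\downarrow\Gamma_{\varepsilon+2\delta}(P)$, and finally $\delta\downarrow0$. This proves (ii).

*Step 5: continuity.* A monotone function has only countably many jumps.

For the mean, fix a center $a$ and put $l=a-\varepsilon-\delta$ and $u=a+\varepsilon+\delta$. One of $l$ and $1-u$ is at least $1/2-\varepsilon-\delta$, which is positive for small $\delta$. By symmetry, suppose that it is $l$.

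Every $Q\in\mathcal Q_{a+\delta,\varepsilon}$ has $\mu(Q)\ge u$ or $\mu(Q)\le l+2\delta$. In the second case, mix $Q$ with a point mass where $y=0$, giving that point weight $\xi=2\delta/(l+2\delta)$. This maps $\mathcal Q_{a+\delta,\varepsilon}$ into $\mathcal Q_{a,\varepsilon+\delta}$. It raises each divergence by at most $-\log(1-\xi)$. Hence $\Gamma_{\varepsilon+\delta}\le\Gamma_\varepsilon+O(\delta)$, which proves (iii). ∎

### A.3 Proof of Proposition 4.1

Write $\mu=\mu(P)$. On the centered functions in $L^2(P)$, define $\|f\|_*=\inf\sum_i\sqrt{c_P(T_i)}\|g_i\|_2$ over the stated decompositions of $f$. This is a norm between $\sqrt{c_0}\|f\|_2$ and $\sqrt{\bar c}\|f\|_2$. Its dual norm is $\mathcal I(s)^{1/2}$. The Hahn–Banach theorem gives the first equality in (7).

Bounded functions are dense in $L^2(P)$. So, for each $0<C'<C(P)$, there is a bounded $s$ with
$$
\mathbb E_Ps=0,\qquad\mathbb E_Psy=1,\qquad\mathbb E_Ps_T^2\le c_P(T)/C'\quad\text{for all }T.\tag{10}
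$$

For an unbiased design and any centered $s$, identity (6) and the Cauchy–Schwarz inequality give
$$
(\mathbb E_Psy)^2=\Big(\sum_iw_i\mathbb E_P[s_{T_i}(\psi_i-\mu)]\Big)^2\le v_D\sum_iw_i\mathbb E_Ps_{T_i}^2\le v_Dc_D\,\mathcal I(s).\tag{11}
$$
Thus $c_Dv_D\ge C(P)$.

Conversely, take a decomposition $y-\mu=\sum_{i\ge1}g_i$. Approximate each $T_i$ by a simple tree $T_i'$, and each $g_i$ in $L^2(P)$ by a rational function $g_i'$ of its record. Choose a rational $a$ near $\mu$. Assign the residual $g_0'=y-a-\sum_{i\ge1}g_i'$, whose norm is small, to the complete audit.

Take positive rational weights nearly proportional to $\|g_i'\|_2/\sqrt{c_P(T_i')}$, and set $\psi_i=a+g_i'/w_i$. Then (6) holds and $v_D\le\sum_i\|g_i'\|_2^2/w_i$. So $c_Dv_D$ exceeds $\{\sum_i\sqrt{c_P(T_i)}\|g_i\|_2\}^2$ by an arbitrarily small amount. This proves (7).

For the last claim, put $P^h=(1+hs)P$ with $s$ as in (10), so that $\mu(P^h)=\mu+h$. For every $a$, one of $P^{\pm\varepsilon}$ lies in $\mathcal Q_{a,\varepsilon}$. Uniformly in $T$,
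$$
\mathrm{KL}(P_T\|P_T^{\pm\varepsilon})=-\mathbb E_P\log(1\pm\varepsilon s_T)\le(1+o(1))\,\varepsilon^2c_P(T)/(2C').
$$
This gives the upper bound on $\Gamma_\varepsilon$.

For the lower bound, take $a=\mu$ and any unbiased design. If $\pm\{\mu(Q)-\mu\}\ge\varepsilon$, use $e_i=1\mp\varepsilon(\psi_i-\mu)/v_D$ in (8). Uniformly in $Q$, this yields
$$
\sum_iw_i\mathrm{KL}(P_{T_i}\|Q_{T_i})\ge\varepsilon^2/(2v_D)-O(\varepsilon^3).
$$
Hence $\Gamma_\varepsilon\ge(1-o(1))\varepsilon^2/(2c_Dv_D)$, and (7) completes the proof. ∎

### A.4 Proof of Theorem 4.2

Write $z=z_{\alpha/2}$.

*Part (i).* The quantities $c_D$ and $v_D$ are determined by at most $2L+1$ means of functions bounded by $\max(\bar c,L^2)$. The pilot size times $\eta^2$ is at least $\varepsilon^{-1/2}\log(e/\alpha)$. Hoeffding's inequality therefore gives a constant $\varepsilon_0$, depending only on the prices, with the following property. For $\varepsilon<\varepsilon_0$ and under every law, all eligible $c_D$ and $v_D$ are estimated within $\eta$ with probability at least $1-\alpha/L$.

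On that event, $\bar v$ bounds the true variance. The three error probabilities sum to $\alpha/L+\alpha(1-2/L)+\alpha/L=\alpha$, which proves validity.

Uniformly in $\bar v\ge\eta$, we have $L\varepsilon/\bar v\to0$, and we claim that
$$
N\le(1+o(1))\,z^2\bar v/\varepsilon^2.\tag{12}
$$
If $\alpha_\infty=0$, this follows from Bernstein's bound $2\exp\{-N\varepsilon^2/(2\bar v+4L\varepsilon/3)\}$.

If $\alpha_\infty>0$, consider $n=\lceil(1+\delta)z^2\bar v/\varepsilon^2\rceil$ variables. After centering and division by $\sqrt{n\bar v}$, the summands are uniformly $o(1)$ and have total variance at most one. By Lindeberg's theorem, every subsequential limit of their sum is a centered normal law with variance at most one. The limiting error probability is thus strictly below $\alpha_\infty$. This proves (12).

Fix a design $D^*$. For small $\varepsilon$, on the good pilot event, the selected design satisfies
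$$
c_D(P_\varepsilon)\bar v\le(1+\eta/c_0)\{c_{D^*}(P_\varepsilon)+\eta\}\{v_{D^*}(P_\varepsilon)+2\eta\}\longrightarrow c_{D^*}(P)v_{D^*}(P).
$$
On every event, comparison with the complete audit gives $c_D(P_\varepsilon)\bar v\le2\bar c^2/c_0$. The pilot costs $o(z^2/\varepsilon^2)$. Now (12) and (7) prove (i).

*Part (ii).* Take $s$ from (10), and let $P^h=(1+hs)P$. Put $s_S=\mathbb E_P[s\mid W_S]$, $s_i=s_{S_i}(W^{(i)})$ and $I=\sum_{i\le N}s_i^2$. The density $\rho_S$ of $P^h$ is $1+hs_S$. We may assume that all expected costs below are finite.

If $|h|\|s\|_\infty\le\kappa<1$, then (10) implies $\mathbb E_{P^h}s_T^2\le\lambda c_{P^h}(T)$, where $\lambda=(1+\kappa)/\{(1-\kappa)C'\}$. Lemma A.1(ii), applied under $P^h$ to $s_S^2-\lambda c(S)$, gives
$$
\mathbb E_{P^h}I\le\lambda\,\mathbb E_{P^h}\mathrm{Cost}.\tag{13}
$$

Suppose first that $\alpha\to0$, and put $b=\mathbb E_P\mathrm{Cost}$ and $h=(1+\delta)\varepsilon$. The events $\{\widehat a\le\mu\}$ and $\{\widehat a>\mu\}$ have probability at most $\alpha$ under $P^h$ and $P^{-h}$, respectively. The corresponding log-likelihood ratios satisfy
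$$
\max Z_\pm\le h\Big|\sum_is_i\Big|+(1+o(1))\,h^2I/2 .
$$
Lemma A.1(ii), applied to $\pm s_S$, gives $\mathbb E_P|\sum_is_i|=O(\sqrt b)$. By Lemma A.2 and (13),
$$
\log\frac1{2\alpha}\le O(\varepsilon\sqrt b)+(1+o(1))\frac{(1+\delta)^2\varepsilon^2b}{2C'}.
$$
Letting $\delta\downarrow0$ and $C'\uparrow C(P)$ proves the claim with $P_\varepsilon=P$.

Now suppose that $\alpha_\infty>0$. Fix $1<r<M-1$ and $\delta>0$, and give $h$ the uniform prior on $[-M\varepsilon,M\varepsilon]$. Put $\kappa=M\varepsilon\|s\|_\infty=o(1)$ and $\widehat h=\widehat a-\mu$.

By Lemma A.1(i), the posterior density $p(h)$ is proportional to $\prod_i(1+hs_i)$. Therefore $(\log p)''\ge-J$, where $J=I/(1-\kappa)^2+\delta/\varepsilon^2$.

If $|\widehat h|\le(M-r)\varepsilon$, the function $k(x)=p(\widehat h+x)e^{Jx^2/2}$ is log-convex, and hence convex, on $[-r\varepsilon,r\varepsilon]$. So $k(x)+k(-x)$ is nondecreasing for $x\ge0$. Comparing with the Gaussian weight $e^{-Jx^2/2}$, the posterior probability that $|h-\widehat h|\le\varepsilon$ is at most
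$$
\Psi(\varepsilon^2J)/\Psi(r^2\varepsilon^2J)\le\Psi(\varepsilon^2J)/\Psi(r^2\delta),
$$
where $\Psi$ is the $\chi_1^2$ distribution function.

If $|\widehat h|>(M-r)\varepsilon$, coverage forces $|h|>(M-r-1)\varepsilon$. This has prior probability $(r+1)/M$.

Let $b_M=\sup_{|h|\le M\varepsilon}\mathbb E_{P^h}\mathrm{Cost}$. Since $\Psi$ is concave, (13) gives
$$
1-\alpha\le\frac{r+1}M+\frac{\Psi\{\delta+(1+o(1))\varepsilon^2b_M/C'\}}{\Psi(r^2\delta)}.
$$
Let $\varepsilon\to0$, $M\to\infty$, $r\to\infty$ and $\delta\downarrow0$, in that order. Since $\Psi(z^2)=1-\alpha$, we obtain $\lim_M\liminf_\varepsilon\varepsilon^2b_M/z^2\ge C'$. A diagonal choice, with $C'\uparrow C(P)$ and $M\varepsilon\|s\|_\infty\to0$, gives the laws $P_\varepsilon$. ∎

### A.5 Proof of Theorem 4.3

A cascade is a mixture of trees indexed by $U$, and its score averages to $y$. The argument for (11) therefore gives $C\le C_{\rm cas}$.

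For the upper bound, order the sources so that $c_1\le\dots\le c_K$, and fix an unbiased design. Put $h_i=\psi_i-\mu$. On an instance $x$, let $m_i$ be the largest index queried by $T_i$, and define
$$
R_j=\sum_iw_i\mathbf 1\{m_i\ge j\},\quad r_j=\sum_iw_i\mathbf 1\{j\in S_{T_i}\},\quad B=\sum_{j\ge1}c_jr_j,\quad V=\sum_iw_ih_i^2 .
$$
The design includes the complete audit, so $0<r_j\le R_j$. The sequence $R_j$ is nonincreasing, and $c_jR_j\le B$. Also, $R_j$ is determined by $x_0,\dots,x_{j-1}$.

*Step 1: a random schedule.* Let trees arrive according to a unit-rate Poisson process, with type $i$ having probability $w_i$. Give each arrival an independent uniform label.

Each arrival starts a run of its tree. The *key* of a run is the largest index that it has requested so far, including a pending request, or $0$ if there is none. Ties are broken by the label. Keys increase to the final value given by $m_i$ and the label.

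The first run waits. At every later arrival, repeatedly serve the pending request of whichever unfinished run has the smaller key. When that run has no pending request, retire it and let the other wait. Answers already revealed are reused. This rule has two consequences.

- The waiting run has the largest final key among all arrivals so far.
- A run can trigger a query to $j$ only after two arrivals with $m_i\ge j$, one of which queries $j$.

In addition, reveal source $j$ at time $K/R_j$ if it is still unknown. These deadlines are nondecreasing in $j$, so each is known by the time it is needed.

For a fixed realization of the arrivals, this schedule is a tree that queries all sources. The time $\tau_k$ of its $k$th query is $\mathcal G_{k-1}$-measurable. Define a cascade by $p_k=1/\max(1,\tau_k)$.

*Step 2: price.* Fix $x$. Let $\sigma_j$ be the first time at which the two arrivals in the second consequence have occurred. Counting arrivals and ordered pairs of arrivals gives
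$$
\Pr(\sigma_j\le u)\le\min\{u^2r_jR_j,\ ur_j,\ 1\}.
$$
Integrating against $u^{-2}\,du$ yields $\mathbb E(1/\sigma_j)\le r_j\{2+\log(R_j/r_j)\}$.

The cascade queries source $j$ with probability at most $R_j/K+1/\sigma_j$. We have $\sum_jc_jR_j\le KB$, so Jensen's inequality gives $\sum_jc_jr_j\log(R_j/r_j)\le B\log K$. Averaged over schedules and instances, the price is therefore at most $c_0+(3+\log K)\mathbb E_PB\le(3+\log K)c_D$.

*Step 3: variance.* Let $\mathcal H_u$ be the information revealed by time $u$. Orthogonality of the $\Delta_k$ shows that the variance of the cascade is at most
$$
\mathrm{Var}(y)+\sum_{k\ge1}\mathbb E(\tau_k\Delta_k^2)=\mathrm{Var}(y)+\int_0^\infty\mathbb E\,\mathrm{Var}(y\mid\mathcal H_u)\,du.\tag{14}
$$

Let $j(u)$ be the first index whose deadline exceeds $u$, and put $R=R_{j(u)}<K/u$. If there is none, put $j(u)=K+1$ and $R=0$. All sources below $j(u)$ are known at time $u$. So the following predictor of $y-\mu$ is $\mathcal H_u$-measurable:
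$$
\sum_{i:\,m_i<j(u)}w_ih_i+\frac1u\sum_{\text{retired runs with }m_i\ge j(u)}h_i .
$$

Fix $x$, and place each arrival in $(0,1)$ in decreasing order of final key. Specifically, those with $m_i=m$ occupy $(R_{m+1},R_m)$ according to their labels, where $R_0=1$ and $R_{K+1}=0$. By time $u$, the positions form a Poisson process of intensity $u$, marked by the values $h_i$. Extend it to $(0,\infty)$ with zero marks.

Let $\bar h(t)$ and $q(t)$ be the mean and second moment of a mark at position $t$. Then $\bar h^2\le q$ and $\int q=V$. By (6), the second term of the predictor is meant to estimate $\int_0^R\bar h$.

The waiting run is the first point $t_1$, which is exponential with rate $u$. Given $t_1$, the other points are Poisson on $(t_1,\infty)$. With $A(t)=\int_0^t|\bar h|$, the mean squared error of the predictor is thus at most
$$
\int_0^\infty ue^{-ut}A(t)^2\,dt+\frac1u\int_0^{K/u}(1-e^{-ut})\,q(t)\,dt .
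$$
Integrate over $u$. By Hardy's inequality, the first term gives $\int A(t)^2t^{-2}\,dt\le4V$. The second gives $V\int_0^K(1-e^{-t})t^{-1}\,dt\le(1+\log K)V$.

Since $\mathbb E_PV=v_D\ge\mathrm{Var}(y)$, the average of (14) over schedules is at most $(6+\log K)v_D$. By the Cauchy–Schwarz inequality, some schedule has price times variance at most $(3+\log K)(6+\log K)c_Dv_D$. Taking the infimum over $D$ proves the upper bound.

*Step 4: sharpness.* Let $n=K-1$ and $\beta=\log K$. Given $\Theta\sim\mathrm{Beta}(\beta,\beta)$, let $W_1,\dots,W_n$ be independent Bernoulli$(\Theta)$ judges of price $1$. Let the human label $y=W_K$ equal their average and have price $n$. Take $W_0$ constant and $c_0=1/K$. The decomposition $y-1/2=\sum_{j\le n}(W_j-1/2)/n$ gives $C(P)\le(1+1/K)/4$.

In any cascade, replace the human query by queries to all remaining judges, made with the same probability. This keeps the variance and does not raise the price. So we need only consider cascades on the judges.

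Let $\pi_k=\mathbb E[\Theta\mid\mathcal G_k]$, and let $\xi_{k+1}$ be the next answer. Whatever order is used,
$$
\Delta_{k+1}=\frac{n+2\beta}{n}\cdot\frac{\xi_{k+1}-\pi_k}{k+2\beta+1}.
$$
By Jensen's inequality,
$$
\mathbb E\sqrt{\pi_k(1-\pi_k)}\ge2\,\mathbb E[\pi_k(1-\pi_k)]\ge2\,\mathbb E[\Theta(1-\Theta)]=\frac{\beta}{2\beta+1}.
$$
The Cauchy–Schwarz inequality now gives
$$
\sqrt{C_{\rm cas}(P)}\ \ge\ \inf_{\text{orders}}\sum_{k=0}^{n-1}\mathbb E\sqrt{\mathrm{Var}(\Delta_{k+1}\mid\mathcal G_k)}\ \ge\ \frac{\beta}{2\beta+1}\log\frac K{2\beta+1}.
$$
Dividing by $\sqrt{C(P)}\le\tfrac12\sqrt{1+1/K}$ yields $\log K-\log\log K-O(1)$. ∎
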